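# A failure of maximum likelihood Gini estimation under infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontanari, Taleb and Cirillo showed that, for tail index $\alpha\in(1,2)$, maximum likelihood in a correctly specified exponential family estimates the Gini index much better than the sample Gini does. We show that this advantage is lost completely on passing from Pareto laws to their mixtures. Let the data come from any mixture of Pareto laws with a common known threshold, a bounded density and tail index $\alpha$, and maximize the likelihood over all mixtures with that threshold. The model is correct and the fitted density is consistent, yet the fitted tail index is at most $\alpha/2+o_P(1)$. For $\alpha\in(1,2)$ the fitted mean is therefore infinite, and the plug-in Gini index equals one, with probability tending to one. The factor $1/2$ is sharp at every such mixture: for $\alpha>2$ this probability stays away from one.

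For exactly Paretian data, the estimator is inconsistent for every $\alpha>1$, and it converges to one if and only if the variance is infinite. For such data with $\alpha\in(1,2)$, two fitted components with bounded exponents already cause the failure. Finally, for $\alpha\in(1,2)$, deleting the heaviest components of the unrestricted fit beats the rate of the sample Gini by a power of $n$, at every mixture above.

## 1. Introduction

Wealth data often have a finite mean and an infinite variance, and this makes the Gini index $g$ hard to estimate. Fontanari, Taleb and Cirillo [4] found that, for tail index $\alpha\in(1,2)$, the sample Gini has a skewed stable limit. Its error is of order $n^{-(1-1/\alpha)}$, up to a slowly varying factor. They also showed that the plug-in maximum likelihood (ML) estimator is asymptotically normal at rate $n^{-1/2}$ in an exponential family, such as the Pareto family with known threshold. They therefore recommend parametric ML for fat-tailed data, while acknowledging the risk of misspecification.

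We ask how far the advantage of ML extends. A natural protection against misspecification is to let different groups in the population have different Pareto exponents. Taleb and Douady [13] stress the effect of such mixing on measures of concentration. Taking the known threshold as the unit of wealth, the model is

$$P(X>x)=\int x^{-\lambda}\,\nu(d\lambda),\qquad x\ge1,\tag{1}$$

where $\nu$ is a probability measure on $(0,\infty)$. Throughout, the true mixing law satisfies

$$\alpha:=\min\operatorname{supp}\nu>0,\qquad \int\lambda\,\nu(d\lambda)<\infty .\tag{2}$$

The tail is then regularly varying with index $\alpha$. The second condition says that $X$ has a bounded density. No smoothness or discreteness of $\nu$ is assumed.

Our main result is that ML in model (1) loses at least half of the tail index, whatever the true $\nu$. Half of an index below 2 is an index below 1. Thus data with $\alpha\in(1,2)$ produce a fit with an infinite mean, which reports total inequality. Table 1 shows the consequences for the example studied in [4].

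**Table 1.** Gini estimators on exactly Paretian data with $\alpha\in(1,2)$. Every model listed contains the true law.

| Estimator | Asymptotic behavior | Source |
|---|---|---|
| Sample Gini | error of order $n^{-(1-1/\alpha)}$ | [4] |
| ML, one component | error of order $n^{-1/2}$ | [4] |
| ML, $k\ge2$ components with bounded exponents | equals 1 with probability $\to1$ | Theorem 5 |
| ML, all mixtures | equals 1 with probability $\to1$ | Corollary 1 |
| ML, all mixtures, corrected | error $O_P(n^{-1/2}\log^{5/2}n)$ | Theorem 6 |

After taking logarithms, ML in model (1) is Jewell's estimator for mixtures of exponentials [8]. Its consistency for the mixing law is classical, but says nothing about its smallest atom. In other mixture models, plug-in ML is known to estimate many functionals well; see Zhang and Volgushev [16] for recent Gaussian and Poisson results. Extreme fitted atoms are also known to destabilize estimates of species richness [14].

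The closest work concerns tests of homogeneity. Hartigan [7] discovered that mixture likelihood ratios can diverge, and Liu, Pasarica and Shao [11] proved such a divergence for gamma mixtures. Li, Chen and Marriott [9] pointed out that the Fisher information for an added exponential component becomes infinite at half the true rate. Our Theorem 5 adapts Hartigan's argument. That argument needs a bounded likelihood ratio on the rest of the model, which is not available for an arbitrary $\nu$ and an unrestricted fit. Our main proof uses the first-order conditions instead, together with a deterministic extrapolation inequality. To our knowledge, the halving of the tail index and its consequence for the Gini index are new.

Section 2 contains the general result. Section 3 sharpens it for Paretian data, Section 4 gives a correction, and Section 5 concludes. The longer proofs are in a technical Appendix.

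## 2. Asymptotics of the maximum likelihood estimator

Put $Y=\log X$. For a finite measure $\nu$, write

$$S_\nu(y)=\int e^{-\lambda y}\,\nu(d\lambda),\qquad f_\nu(y)=\int\lambda e^{-\lambda y}\,\nu(d\lambda).$$

Under (1), these are the survival function $S$ and the density $f$ of $Y$. If $X',X''$ are independent copies of $X$ and the mean is finite, then

$$g(\nu)=1-\frac{\zeta}{\mu},\qquad \mu=EX=1+\int_0^\infty e^yS\,dy,\qquad \zeta=E\min(X',X'')=1+\int_0^\infty e^yS^2\,dy .\tag{3}$$

When $\mu=\infty$ we set $g(\nu)=1$. This is the limit of the Gini index of $\min(X,t)$ as $t\to\infty$, because $S(y)\to0$.

### 2.1 A quick recap on likelihood in mixtures

Let $Y_1,\dots,Y_n$ be i.i.d. with density $f$. For a positive function $q$, define the gradient

$$D_q(\lambda)=\frac1n\sum_{i=1}^n\frac{e^{-\lambda Y_i}}{q(Y_i)}-\frac1\lambda .$$

We use the following standard facts [8, 10]. The likelihood has a unique maximizer $\hat\nu$ among all probability measures on $(0,\infty)$. It has finitely many atoms, all in $[1/\max Y_i,\,1/\min Y_i]$. The fitted density $\hat f=f_{\hat\nu}$ satisfies

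$$D_{\hat f}(\lambda)\le0\ \text{ for all }\lambda>0,\quad\text{with equality at every atom of }\hat\nu .\tag{4}$$

The fitted tail index and the plug-in Gini estimator are

$$\hat\alpha=\min\operatorname{supp}\hat\nu,\qquad G^{ML}=g(\hat\nu).$$

Thus $G^{ML}=1$ exactly when $\hat\alpha\le1$.

As a density estimator, $\hat f$ is nearly parametric. This follows from a covering argument of a familiar kind [6, 15].

**Lemma 1.** *Assume (2). There is a constant $C_0$ such that, with probability tending to one,*

$$\|\hat f^{1/2}-f^{1/2}\|_2\le h_n:=C_0\,n^{-1/2}(\log n)^{3/2}.$$

### 2.2 The fitted tail index and the Gini index

Lemma 1 does not give relative accuracy near the largest observations, where the tail probability is about $1/n$. The next lemma does, once the heaviest components are removed. Write $\nu'_a$ for the restriction of a measure $\nu'$ to $[a,\infty)$, without renormalization.

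**Lemma 2.** *Let $\alpha>0$, and let $J\subset(\alpha/2,\alpha)$ be compact. There are $C,\varepsilon>0$, depending only on $\alpha$ and $J$, with the following property. Suppose that $\nu$ and $\nu'$ are probability measures on $[\alpha,\infty)$ and $(0,\infty)$ respectively, and that $\|f_{\nu'}^{1/2}-f_\nu^{1/2}\|_2\le h$, where $0<h\le1$. Then, for all $a\in J$ and $y>0$,*

$$|S_{\nu'_a}(y)-S_\nu(y)|+(y\wedge1)\,|f_{\nu'_a}(y)-f_\nu(y)|\le C\,h^{2(1-a/\alpha)+\varepsilon}\,e^{-ay}.\tag{5}$$

The gain $\varepsilon>0$ is what matters. At $h=n^{-1/2}$ and $y=\alpha^{-1}\log n$, the right side is $Cn^{-1-\varepsilon/2}$. Brown and Grabovsky [3] obtained related power laws for extrapolating completely monotone functions from a fixed interval.

**Theorem 3.** *Assume (2).*

1. *For every $x>1/2$, $\;P(\hat\alpha<x\alpha)\to1$.*
2. *For every $x\in(0,1/2)$, $\;\liminf_n P(\hat\alpha>x\alpha)>0$.*

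The proof of the first part runs as follows. If the fit had no atom near or below $\alpha/2$, Lemma 2 would let us replace $\hat f$ by $f$ in (4), for $\lambda<\alpha/2$. There the gradient $D_f(\lambda)$ is a centered average with infinite variance. Its limit is a stable process which almost surely takes positive values as $\lambda\uparrow\alpha/2$. This contradicts (4).

**Corollary 1.** *Assume (2). If $\alpha\in(1,2)$, then $P(G^{ML}=1)\to1$, although $g(\nu)<1$. If $\alpha>2$, then $\limsup_nP(G^{ML}=1)<1$.*

*Proof.* Take $x=1/\alpha$ in Theorem 3. ∎

## 3. A Paretian illustration

Let $\nu=\delta_\alpha$, so that $g=1/(2\alpha-1)$ for $\alpha>1$. Here we can settle the boundary case of Theorem 3, and show that the fitted index can be arbitrarily small.

**Theorem 4.** *If $\nu=\delta_\alpha$, then $P(\hat\alpha<\alpha/2)\to1$. Moreover, $\liminf_nP(\hat\alpha<x\alpha)>0$ for every $x>0$.*

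**Corollary 2.** *For Paretian data with $\alpha>1$, the estimator $G^{ML}$ is inconsistent. It converges in probability to one if and only if $\alpha\le2$, that is, if and only if the variance is infinite.*

*Proof.* Theorem 4 gives inconsistency, and convergence to one for $\alpha\le2$. For $\alpha>2$, fix $c\in(1,\alpha/2)$. By Theorem 3, $\liminf_nP(\hat\alpha>c)>0$. On this event the fitted mean is at most $c/(c-1)$, so (3) gives $G^{ML}\le1/c<1$. ∎

The failure does not require an infinite-dimensional model.

**Theorem 5.** *Let $\nu=\delta_\alpha$, and fix $k\ge2$ and $b\in[\alpha,\infty)$. Maximize the likelihood over mixing laws with at most $k$ atoms, all in $(0,b]$. For every $x>1/2$, with probability tending to one, every maximizer has an atom below $x\alpha$. In particular, for $\alpha\in(1,2)$, the plug-in Gini index equals one with probability tending to one.*

For instance, take $\alpha=3/2$, so that $g=1/2$. The one-parameter ML estimator of [4] converges to $1/2$ at rate $n^{-1/2}$. The sample Gini converges to $1/2$ at rate $n^{-1/3}$. The three-parameter ML estimator of Theorem 5, with $k=2$, converges to $1$.

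## 4. A simple correction

Delete from $\hat\nu$ the atoms below $a_n=1+1/\log n$, and renormalize what remains to a probability measure $\tilde\nu$. Define $G^C=g(\tilde\nu)$, with $G^C=1$ if nothing remains. This requires no knowledge of $\alpha$.

**Theorem 6.** *Assume (2) with $\alpha\in(1,2)$. There is $\varepsilon'>0$, depending only on $\alpha$, such that*

$$G^C-g(\nu)=O_P\big(n^{-(1-1/\alpha)-\varepsilon'}\big).$$

*If $\nu$ also has finite support, then $G^C-g(\nu)=O_P(n^{-1/2}\log^{5/2}n)$.*

*Proof.* Work on the event of Lemma 1, and mark with a tilde the quantities belonging to $\tilde\nu$. Since $1\le\zeta\le\mu$, and likewise for $\tilde\nu$, we have $|G^C-g|\le|\tilde\mu-\mu|+|\tilde\zeta-\zeta|$.

For large $n$, the cutoffs $a_n$ lie in a fixed compact subset of $(\alpha/2,\alpha)$. Put

$$d_n=h_n^{2(1-a_n/\alpha)+\varepsilon}=n^{-(1-1/\alpha)-\varepsilon/2+o(1)}.$$

Letting $y\downarrow0$ in (5) shows that the deleted mass is $O(d_n)$. Hence $|\tilde S-S|\le Cd_ne^{-a_ny}$. By (3), both errors are $O(d_n\log n)$, which proves the first claim.

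Now let $\nu$ have support $\{\lambda_1,\dots,\lambda_p\}$. Put $u=e^{-\lambda}$ and $\Pi(u)=\prod_j(u-e^{-\lambda_j})^2$. Since $\sup|S_{\hat\nu}-S|=O(h_n)$, the integrals of any fixed polynomial in $u$ under $\hat\nu$ and $\nu$ differ by $O(h_n)$. In particular $\int\Pi\,d\hat\nu=O(h_n)$, so the deleted mass is $O(h_n)$. The same estimates therefore hold for $\tilde\nu$.

Choose a polynomial $Q(u)$ that matches $1/(\lambda-1)$ and its first derivative at each $\lambda_j$. Then

$$\Big|\frac1{\lambda-1}-Q(u)\Big|\le C(\log n)\,\Pi(u),\qquad\lambda\ge a_n .$$

As $\mu=1+\int(\lambda-1)^{-1}d\nu$, we obtain $\tilde\mu-\mu=O(h_n\log n)$. Finally, $|\tilde S^2-S^2|\le Ch_ne^{-a_ny}$ gives the same bound for $\tilde\zeta-\zeta$. ∎

## 5. Conclusions

The efficiency result of [4] does not extend from the Pareto family to its mixtures, even under correct specification. At every mixture satisfying (2) with $\alpha\in(1,2)$, unrestricted ML reports total inequality with probability tending to one. The components responsible have vanishing weight, and removing them gives an estimator that converges polynomially faster than the sample Gini.

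We have not bounded the speed at which the probability of failure approaches one. The case $\alpha=2$, and inconsistency for $\alpha>2$, are proved only for Paretian data. We leave open whether $\hat\alpha/\alpha$ has a limit law independent of $\nu$.

## Technical Appendix

Replacing $Y$ by $\alpha Y$ divides all true and fitted exponents by $\alpha$ and preserves Hellinger distances. **We therefore take $\alpha=1$ throughout the Appendix.** We write $L=\log n$ and $\hat f_a=f_{\hat\nu_a}$. The constants $C,c>0$ may change from line to line.

Since $\nu$ lives on $[1,\infty)$, we have $S(y)\le e^{-y}$ and $S\le f$, and $e^yf(y)$ is nonincreasing. As $y\to\infty$, the measure $e^{-\lambda y}\nu(d\lambda)/S(y)$ concentrates at 1, and its mean $f/S$ tends to 1. Hence $f(y)=e^{-y+o(y)}$. Define $y_n\le L$ by $nS(y_n)=1$. Then, locally uniformly in $t>0$,

$$nS(y_n-\log t)\to t,\qquad nf(y_n-\log t)\to t.\tag{6}$$

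With probability at least $1-f(0)/n-1/L$, all observations lie in $I_n=[n^{-2},L+\log L]$. Let $\Omega_n$ be the event that this holds together with the bound of Lemma 1.

### Proof of Lemma 1

With probability tending to one, $\hat\nu$ is supported in $[1/n,n^2]$. Cover this range by $O(L)$ dyadic intervals $(s/2,s]$. For $\lambda$ in such an interval,

$$\lambda e^{-\lambda y}=\sum_{k\ge0}\frac\lambda s\Big(1-\frac\lambda s\Big)^k\gamma_{s,k}(y),\qquad\gamma_{s,k}(y)=\frac{s^{k+1}y^ke^{-sy}}{k!}.$$

Every mixture density $q$ with exponents in this range is thus $\sum p_{s,k}\gamma_{s,k}$, with $0\le p_{s,k}\le2^{-k}$.

For $k\le2\log_2n$, round $p_{s,k}$ up to a multiple of $n^{-2}$. For larger $k$, replace it by $2^{-k}$. This gives $\bar q\ge q$ with $\int\bar q\le1+1/n$ for large $n$. There are at most $e^{CL^3}$ possible functions $\bar q$.

We have $\|\bar q^{1/2}-q^{1/2}\|_2^2\le1/n$. So if $\|q^{1/2}-f^{1/2}\|_2>h_n$, then $\|\bar q^{1/2}-f^{1/2}\|_2\ge h_n/2$, and

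$$\int\sqrt{\bar qf}\le1+\frac1{2n}-\frac{h_n^2}8 .$$

Markov's inequality, applied to the square root of the likelihood ratio, gives

$$P\Big(\prod\bar q(Y_i)\ge\prod f(Y_i)\Big)\le e^{1/2-nh_n^2/8}.$$

The likelihood of $\hat f$ is at least that of $f$. A union bound with $C_0$ large finishes the proof. ∎

### Proof of Lemma 2

Put $\theta=2(1-a)$, which ranges over a compact subset of $(0,1)$. As $r\to\infty$, uniformly in $a\in J$,

$$\log(2r^\theta-1)-\theta\log(2r+1)\to(1-\theta)\log2>0 .$$

We can therefore fix $r>1$ and $\varepsilon>0$ such that, with $R=2r+1$ and $V=2r^\theta-1\in(1,R)$,

$$\gamma:=\frac{\log V}{\log R}\ge\theta+2\varepsilon\qquad\text{for all }a\in J.$$

Set $\tau=2\log r$, $u=e^{(1-\lambda)\tau}$ and $w=2u-1$. Then $w>-1$ always, $|w|\le1$ on the support of $\nu$, and $\lambda\ge a$ if and only if $w\le V$.

The triangle inequality in $L^2(y,\infty)$ gives $|S_{\nu'}^{1/2}-S_\nu^{1/2}|\le h$. Hence

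$$|S_{\nu'}(y)-S_\nu(y)|\le2he^{-y/2}+h^2.\tag{7}$$

Fix $y_0\in[0,\tau)$, and put $\sigma=e^{-\lambda y_0}\nu$ and $\sigma'=e^{-\lambda y_0}\nu'$. Let $k\ge0$ be the largest even integer with $hR^k\le1$. For $j\le k$, applying (7) at $y_0+j\tau$ gives

$$\Big|\int u^j\,d(\sigma'-\sigma)\Big|\le2hr^j+h^2r^{2j}\le3hr^j .$$

By the binomial theorem,

$$\Big|\int w^j\,d(\sigma'-\sigma)\Big|\le3hR^j\le3V^{j-k},\qquad j\le k.$$

In particular $\int w^k\,d\sigma'\le4$, and this integrand is nonnegative.

For $j\le k$, it follows that $\int_{w>V}w^j\,d\sigma'\le4V^{j-k}$. For $j>k$, it follows that $\int_{w\le V}|w|^j\,d\sigma'\le4V^{j-k}$, while $\int|w|^j\,d\sigma\le1$. In both cases,

$$\Big|\int w^j\,d(\sigma'_a-\sigma)\Big|\le7V^{j-k}.$$

Expanding $u^j=((1+w)/2)^j$ now gives, for every $j\ge0$,

$$\Big|\int u^j\,d(\sigma'_a-\sigma)\Big|\le7V^{-k}r^{\theta j}.$$

With $\Delta=S_{\nu'_a}-S_\nu$, this says that $|\Delta(y_0+j\tau)|\le7V^{-k}e^{-aj\tau}$. By the choice of $k$, we have $V^{-k}=R^{-k\gamma}\le R^2h^\gamma$. Thus $|\Delta(y)|\le Ch^\gamma e^{-ay}$ for all $y\ge0$.

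For the densities, fix $y>0$ and put $\psi(t)=e^{ay}\Delta(y+(y\wedge1)t)$ for $t\ge0$. Then $\|\psi\|_\infty\le Ch^\gamma$. For each integer $p\ge2$,

$$\|\psi^{(p)}\|_\infty\le2\sup_{\lambda\ge a}\big((y\wedge1)\lambda\big)^pe^{-(\lambda-a)y}\le2\sup_{z\ge0}(1+z)^pe^{-z}.$$

The Landau–Kolmogorov inequality on a half-line states that

$$\|\psi'\|_\infty\le C_p\|\psi\|_\infty^{1-1/p}\|\psi^{(p)}\|_\infty^{1/p}.$$

Taking $p\ge1/\varepsilon$ gives $|\psi'(0)|\le Ch^{\theta+\varepsilon}$, which completes (5). ∎

### Proof of Theorem 3

**Step 1: replacing the fitted density by the true one.** Fix $x\in(0,1/2)$ and $a\in(1/2,1-x)$. We claim that

$$\sup_{0<\lambda\le x}\frac1n\sum_ie^{\lambda(y_n-Y_i)}\Big|\frac1{\hat f_a(Y_i)}-\frac1{f(Y_i)}\Big|\xrightarrow{P}0.\tag{8}$$

Work on $\Omega_n$, with $n$ large. Lemma 2 gives $|\hat f_a-f|\le\delta_ne^{-ay}/(y\wedge1)$, where $\delta_n=n^{a-1-\varepsilon/3}$. Also $f(y)\ge n^{-o(1)}e^{-y}$ uniformly on $I_n$. Therefore

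$$\sup_{1\le y\le L+\log L}|\hat f_a(y)/f(y)-1|\le n^{-\varepsilon/3+o(1)}.\tag{9}$$

For $y<1$, monotonicity gives $\hat f_a(y)\ge f(1)/2$. Since $f$ is bounded, $\hat f_a\ge cf$ on all of $I_n$. So, on $I_n$,

$$\Big|\frac1{\hat f_a(y)}-\frac1{f(y)}\Big|\le n^{o(1)}\delta_n\frac{e^{(1-a)y}}{(y\wedge1)f(y)}.$$

For $y\in I_n$ and $\lambda\le x$, we also have $e^{\lambda(y_n-y)}\le(nL)^xe^{-xy}$. On $\Omega_n$, the supremum in (8) is thus bounded by the sample average of a deterministic function with expectation

$$n^{x+o(1)}\delta_n\int_{I_n}\frac{e^{(1-a-x)y}}{y\wedge1}\,dy=n^{-\varepsilon/3+o(1)}.$$

This proves (8).

**Step 2: the limit of the true gradient.** Let $Z_n(\lambda)=e^{\lambda y_n}D_f(\lambda)$ for $0<\lambda<1/2$. This is the centered sum of the variables $e^{\lambda(y_n-Y_i)}/(nf(Y_i))$. By (6), the points $t_i=e^{y_n-Y_i}$ converge to a unit-rate Poisson process $N$.

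The terms with $t_i\le K$ have total mean $K^\lambda/\lambda$ for large $n$. Their sum converges in law to $\int_0^Kt^{\lambda-1}N(dt)$, jointly for finitely many $\lambda$. Since $nf(y)\ge e^{y_n-y}$ for $y\le y_n$, the sum of the other terms has variance at most $K^{2\lambda-1}/(1-2\lambda)$. Hence the finite-dimensional distributions of $Z_n$ converge to those of

$$Z(\lambda)=\int_0^\infty t^{\lambda-1}\,(N(dt)-dt).$$

Take a sequence $\lambda_j\uparrow1/2$. The part of $Z(\lambda_j)$ coming from any bounded interval stays bounded almost surely. The part from $t>1$ has variance $1/(1-2\lambda_j)$ and jumps at most 1. So $\sqrt{1-2\lambda_j}\,Z(\lambda_j)$ converges in law to a standard normal variable.

Consequently the event

$$\Big\{\limsup_j\sqrt{1-2\lambda_j}\,Z(\lambda_j)\ge1\Big\}$$

has positive probability. It does not depend on the restriction of $N$ to any bounded interval, so Kolmogorov's zero-one law gives it probability one. The same mechanism produces sign changes in random Dirichlet series [1]. We conclude that

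$$P\Big(\max_{j\le k}Z(\lambda_j)\le0\Big)\to0\qquad\text{as }k\to\infty.\tag{10}$$

**Step 3: proof of the first claim.** Let $x>1/2$. Fix $k$ and choose $a$ with $1/2<a<\min(x,1-\lambda_k)$. On $\{\hat\alpha\ge x\}$ we have $\hat f=\hat f_a$. By (4), and by (8) on $(0,\lambda_k]$, we then have $\max_{j\le k}Z_n(\lambda_j)\le o_P(1)$. Therefore

$$\limsup_nP(\hat\alpha\ge x)\le P\Big(\max_{j\le k}Z(\lambda_j)\le0\Big).$$

Let $k\to\infty$ and use (10).

**Step 4: proof of the second claim.** Let $x<1/2$ and $M>1$. Define $u_n\le y_n$ by $nS(u_n)=M$. Condition on the event $\max Y_i\le u_n$, whose probability tends to $e^{-M}$.

The conditional mean of $W(\lambda)=e^{\lambda u_n}D_f(\lambda)$ is

$$\frac{Me^{\lambda u_n}/n-1}{\lambda(1-M/n)}.$$

For large $n$, this is at most $-1$ for all $\lambda\in(0,x]$.

Let $\bar W$ be $W$ minus its conditional mean. It is smooth on $[0,x]$. Since $nf(y)\ge Me^{u_n-y}$ for $y\le u_n$, the conditional variances satisfy

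$$\operatorname{Var}\bar W^{(j)}(\lambda)\le\frac2M\int_0^\infty v^{2j}e^{-(1-2x)v}\,dv,\qquad j=0,1.$$

Thus $\sup|\bar W|\le|\bar W(0)|+\int_0^x|\bar W'|$ has conditional mean at most $C/\sqrt M$. For a large fixed $M$, we obtain $\sup_{(0,x]}W\le-1/2$ with unconditional probability at least $e^{-M}/2-o(1)$.

Choose $a\in(1/2,1-x)$. By (8) and $\hat f\ge\hat f_a$, we have $D_{\hat f}\le D_{\hat f_a}<0$ on $(0,x]$ with probability at least $e^{-M}/2-o(1)$. By (4), there is then no atom in $(0,x]$. ∎

### Proof of Theorem 4

Now $f(y)=e^{-y}$ and $y_n=L$, and the points $t_i=ne^{-Y_i}$ are uniform on $(0,n)$. Let $N_1=\#\{i:t_i<1\}$. Fix

$$0<s<x\le\tfrac12,\qquad1-x<a<1-s,$$

and work on $\Omega_n\cap\{\hat\alpha\ge x\}$. We write $\Xi_n\ge1$ for a tight sequence of random variables that depend only on the points $t_i\ge1$. It may be enlarged from line to line.

Put $\rho(d\lambda)=\lambda n^{1-\lambda}\hat\nu(d\lambda)$ on $[x,a)$, and let $m$ be its total mass. With $t=ne^{-y}$, decompose

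$$\frac{\hat f}f=q+\phi,\qquad q=\frac{\hat f_a}f,\qquad\phi(t)=\int t^{\lambda-1}\rho(d\lambda).$$

Write $q_i$ for the value of $q$ at $Y_i$. We shall use the elementary inequality

$$\Big|\frac1{q+\phi}-\frac1{1+\phi}\Big|\le\Big|\frac1q-1\Big|.\tag{11}$$

**Step 1: a sharper bound for $q$.** Applying (7) at $y=1,2$ gives

$$\Big|\int(e^{-\lambda}-e^{-1})\,d\hat\nu\Big|+\int(e^{-\lambda}-e^{-1})^2\,d\hat\nu\le Ch_n .$$

In particular $\hat\nu((0,a))\le Ch_n$.

Expand $\lambda e^{-\lambda y}$ to first order in the variable $e^{-\lambda}$, around $\lambda=1$. For $\lambda\ge a$, the remainder is at most

$$C(e^{-\lambda}-e^{-1})^2\,\frac{(1+y)^2e^{-ay}}{y\wedge1}.$$

This follows from Taylor's formula on $[a,2]$, and from $(y\wedge1)\lambda e^{-\lambda y}\le Ce^{-ay}$ beyond 2. Integrating against $\hat\nu_a$ gives $(y\wedge1)|\hat f_a-f|\le Ch_n(1+y)^2e^{-ay}$. Since $\hat f_a\ge cf$ on $I_n$,

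$$y\,\Big|\frac1{\hat f_a(y)}-\frac1{f(y)}\Big|\le Ch_n(1+y)^3e^{(2-a)y},\qquad y\in I_n.\tag{12}$$

**Step 2: an inequality for $m$.** Suppose that $m>0$, and let $\lambda$ be an atom which is a median of $\rho$. Then $\phi(t)\ge\frac m2t^{\lambda-1}$ for every $t>0$.

By (4), $D'_{\hat f}(\lambda)=0$. With $\omega(t)=1-(\log t)/L$, this reads

$$\sum_i\frac{\omega(t_i)\,t_i^{\lambda-1}}{q_i+\phi(t_i)}=\int_0^n\omega(t)\,t^{\lambda-1}dt.$$

The terms with $t_i<1$ contribute at most $4N_1/m$. For the others, use (11) and $1/(1+\phi)\le1-\frac12(\phi\wedge1)$. By (12), the total error from (11) is at most

$$\frac{Ch_nn^\lambda}L\cdot\frac1n\sum_{t_i\ge1}(1+Y_i)^3e^{(2-a-x)Y_i}\le\Xi_nL^{1/2}n^{\lambda-1/2},$$

because $2-a-x<1$. We obtain

$$\frac14\sum_{t_i\ge1}\omega(t_i)t_i^{\lambda-1}\big(mt_i^{\lambda-1}\wedge1\big)\le B_n(\lambda)+\Xi_nL^{1/2}n^{\lambda-1/2}+\frac{4N_1}m,\tag{13}$$

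where

$$B_n(\lambda)=\sum_{t_i\ge1}\omega(t_i)t_i^{\lambda-1}-\int_1^n\omega(t)t^{\lambda-1}dt .$$

Since the atom is random, we bound these terms uniformly in $\lambda\in[0,1]$. Define the increasing function

$$A(\lambda)=\int_1^nt^{2\lambda-2}dt=\int_0^Le^{(2\lambda-1)v}dv\ge\tfrac12 .$$

For fixed $\lambda$, we have $EB_n^2\le A$ and $E(B_n')^2\le A''/4$. A log-concave density on $[0,\infty)$ has second moment at most twice its squared mean, so $AA''\le2(A')^2$. It follows that

$$E\sup_\lambda\frac{|B_n(\lambda)|}{A(\lambda)^{2/3}}\le C+\int_0^1\frac{E|B_n'|}{A^{2/3}}\le C+C\int_0^1\frac{A'}{A^{7/6}}\le C.$$

Next, $Ln^{2\lambda-1}\le CA^{4/3}$. For $\lambda\le1/2$, the left side is at most $A$. For $z=(2\lambda-1)L>0$, use $A=L(e^z-1)/z\ge cLe^{3z/4}$.

For the left side of (13), note that $\omega\ge1/10$ on $[1,n^{0.9}]$. By Chebyshev's inequality and a union bound, every interval $[2^j,2^{j+1})\subset[\Xi_n,n]$ contains at least $2^{j-1}$ points, for a suitable $\Xi_n$. Comparing the sum with the integral of a decreasing function, (13) yields

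$$\int_1^{n^{0.9}}t^{\lambda-1}\big(mt^{\lambda-1}\wedge1\big)\,dt\le\Xi_nA(\lambda)^{2/3}+\frac{CN_1}m.\tag{14}$$

We record two lower bounds for the left side of (14). First, since $e^{(2\lambda-1)v}\le CA$ on $[0,L]$, it is at least

$$0.9\,(m\wedge1)\int_0^Le^{0.9(2\lambda-1)v}dv\ge c\,(m\wedge1)A(\lambda)^{0.9}.\tag{15}$$

Second, if $m\ge1$, it is at least $\log(m\wedge n^{0.9})$, because $t^{\lambda-1}\ge1/t$ for $t\ge1$.

**Step 3: proof of the first claim.** Take $x=1/2$ and $s=\lambda_k$, with $\lambda_k$ as in (10). Then $A(\lambda)\ge L$, and $N_1$ is tight. So (14) and (15) force $m=o_P(1)$ on $\{\hat\alpha\ge1/2\}$.

We have $\phi(t)\le mt^{a-1}$ for $t\ge1$, and $\phi(t)\le mt^{x-1}$ for $t<1$. Since $s+a<1$, it follows that $\sum_it_i^{\lambda_j-1}\phi(t_i)\le m\,O_P(1)$ for $j\le k$. By (4), (8) and (11),

$$0\ge n^{\lambda_j}D_{\hat f}(\lambda_j)\ge Z_n(\lambda_j)-o_P(1),\qquad j\le k.$$

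As in Theorem 3, letting $k\to\infty$ in (10) gives $P(\hat\alpha\ge1/2)\to0$.

**Step 4: proof of the second claim.** It suffices to take $x<1/2$. Put $s=x/2$. Suppose that $N_1=1$, and call the single small point $t_*$.

We first bound $m$ on the event $\Xi_n\le K$. If $m\ge1$, then (14) and (15) bound $A(\lambda)$ in terms of $K$. The second lower bound for (14) then bounds $m$, for large $n$. In all cases, $m\le C_K$.

Enlarge $\Xi_n$ to dominate the tight variables

$$\Big|\sum_{t_i\ge1}t_i^{s-1}-\frac{n^s}s\Big|\qquad\text{and}\qquad\sum_{t_i\ge1}t_i^{s+a-2}.$$

By (9), $q\le2$ at $t_*$. Using (4), (8) and (11), outside an event of vanishing probability we get

$$0\ge n^sD_{\hat f}(s)\ge\frac{t_*^{s-1}}{2+C_Kt_*^{x-1}}-C_K'\ge\frac{t_*^{-x/2}}{2+C_K}-C_K'.$$

This is impossible if $t_*<\delta$, for some $\delta=\delta(K)\in(0,1)$. So, apart from an event of vanishing probability, $\hat\alpha<x$ whenever $N_1=1$, $\Xi_n\le K$ and $t_*<\delta$.

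Since $P(N_1=1)\to e^{-1}$, we can choose $K$ with $P(\Xi_n\le K\mid N_1=1)\ge1/2$ for large $n$. Given $N_1=1$, the point $t_*$ is uniform on $(0,1)$ and independent of $\Xi_n$. Hence $\liminf_nP(\hat\alpha<x)\ge\delta/(2e)$. ∎

### Proof of Theorem 5

We may assume that $x\in(1/2,1)$. Put $w=1-1/\lambda$. The Laguerre polynomials $\ell_j$ are orthonormal under $f(y)=e^{-y}$, and their generating function gives

$$\frac{\lambda e^{-\lambda y}}{f(y)}-1=\sum_{j\ge1}w^j\ell_j(y).$$

We first show that the log-likelihood ratio against $f$, maximized over all mixtures on $[x,b]$, is $O_P(1)$. We follow the normalized-score method of [2, 5].

On $[x,b]$ we have $|w|\le\varrho$ for some $\varrho\in(0,1)$. For a mixture density $q\ne f$ with exponents there, write $r=q/f-1=\sum_{j\ge1}c_j\ell_j$. The coefficient $c_j$ is the $j$th moment of $w$, so $|c_j|\le\varrho^{j-2}c_2$ for $j\ge2$. With the norm of $L^2(f)$, the function $s=r/\|r\|$ therefore lies in

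$$\mathcal K=\Big\{\sum_{j\ge1}d_j\ell_j:\ \sum d_j^2=1,\ |d_j|\le\varrho^{j-2}\Big\}.$$

This set is compact, with square-integrable envelope $\sum_j\varrho^{j-2}|\ell_j|$.

Let $r_-$ denote the negative part of $r$. From $\log(1+r)\le r-r_-^2/2$, maximizing over $\|r\|$ gives

$$\sum_i\log\frac{q(Y_i)}{f(Y_i)}\le\sup_{s\in\mathcal K}\frac{\big(\sum_is(Y_i)\big)^2}{2\sum_is_-(Y_i)^2}.$$

The numerator is at most $\big(\sum_j\varrho^{j-2}|\sum_i\ell_j(Y_i)|\big)^2=O_P(n)$. By the uniform law of large numbers for a compact, dominated family, $n^{-1}\sum_is_-(Y_i)^2\to Es_-^2$ uniformly on $\mathcal K$. The limit is bounded away from zero, since $\mathcal K$ is compact and each $s$ has mean zero and norm one. This proves the $O_P(1)$ bound.

We now show that two components give an unbounded log-likelihood ratio. For $\lambda\in(1/2,1)$, let $s_\lambda$ be the normalized version of $\lambda e^{-\lambda y}/f-1$. For fixed $K$ and large $n$, the density $f\cdot(1+Ks_\lambda/\sqrt n)$ is a mixture of the exponents $1$ and $\lambda$.

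Its log-likelihood ratio converges in law to $K\xi_\lambda-K^2/2$, jointly for finitely many $\lambda$. The $\xi_\lambda$ are jointly Gaussian with mean zero, variance one and correlations

$$\frac{\sqrt{(1-w^2)(1-w'^2)}}{1-ww'}.$$

For fixed $\lambda$, this tends to zero as $\lambda'\downarrow1/2$. We can thus choose finitely many exponents for which $P(\max\xi_\lambda>K)$ is as close to one as we wish. On that event the limiting maximum exceeds $K^2/2$.

Since $K$ is arbitrary, the maximal log-likelihood ratio over two-component mixtures tends to infinity in probability. Hence, with probability tending to one, no maximizer is supported in $[x,b]$. ∎
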